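# Dichotomic Search with a Constant Amortized Number of Tests per Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing an integer objective of range $n$ with a feasibility solver that spends its effort on yes/no tests of subproblems, each monotone in the bound on the objective. Suppose that moving the bound in unit steps from a starting value to the optimum would make the solver meet $K$ distinct subproblems. We give a deterministic protocol that finds the optimum with $O(K+\log n)$ tests, for every deterministic solver of this kind and without knowing $K$. This is optimal up to a constant factor. The count excludes the look-up of stored answers. For backtracking on a fixed binary tree of depth $d$, we also dispense with stored answers: optimization takes a constant times the nodes of the two trials that certify the optimum, plus $O(d\log n)$.

## 1 Introduction

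A feasibility solver becomes an optimizer once we decide which bounds on the objective to try. Linear search moves the bound in unit steps. It never overshoots, but it may need $n$ trials on a range of length $n$. Dichotomic search needs only $\log n$ trials, but many of them may be as hard as the final proof of optimality.

Sellmann and Kadioglu [14] asked how far these repeated proofs can be avoided. When a negative trial costs $c$ times as much as a positive one, they showed that skewing the search saves a factor of order $\log c$, and that no choice of trial points does asymptotically better. Streeter and Smith [15] allow trials to time out, and their guarantee also carries a factor $\log n$.

Both papers treat a trial as indivisible. Yet a trial usually consists of many small feasibility questions: whether filtering fails at a search node, whether a machine can finish its jobs in time, whether a scenario can be served. The same questions come back at other bounds.

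Storing the answers is not enough. Suppose that the solver tests $K$ subproblems, all of which become feasible exactly at the optimum. Binary search always tries a bound at which no stored answer applies, so it makes about $K\log n$ tests. In general there are two further obstacles. Subproblems are discovered only by running the solver, and a trial beyond the optimum may produce any number of irrelevant ones.

We show that the logarithm can nevertheless be made additive. If linear search would meet $K$ *distinct* subproblems, then $O(K+\log n)$ tests suffice. Up to a constant factor, this is the cost of one binary search plus that of an ideal linear search, in which a single test reveals the exact optimum of a subproblem. The solver may choose and combine its subproblems in any way.

The closest earlier result is that of Gao et al. [3], who find the minimum or maximum of $K$ hidden numbers with $\Theta(K+\log n)$ unary predicates. Okoroafor et al. [10] estimate quantiles deterministically, with a constant number of threshold tests per number. In both cases the numbers that matter are supplied to the algorithm. Chan's randomized reduction of optimization to decision [2] has constant overhead, but needs a recursive decomposition into smaller instances. In parametric search [8] the critical values can be computed, whereas ours are hidden.

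Section 2 presents the protocol and proves it optimal. Section 3 gives applications and treats backtracking with little memory, both sequentially and in parallel.

## 2 Shared Dichotomic Search

Logarithms have base 2, we assume $n\ge2$, and we write $\lambda=\lceil\log n\rceil+1$.

**Definition 1.** *Every subproblem $j$ has a hidden threshold $\theta_j\in\mathbb Z\cup\{\pm\infty\}$. A test of $j$ at bound $t$ is positive if $\theta_j\le t$, and negative otherwise.*

*A solver is a deterministic procedure that, given $t\in\{0,\dots,n\}$, adaptively requests tests of finitely many different subproblems at bound $t$. Its run ends positively if $t\ge y$ and negatively if $t<y$, where $y\in\{1,\dots,n\}$ is the optimum. We write $V(t)$ for the set of subproblems requested in the run at $t$.*

*A protocol may start and abort runs. It sees each request, and answers it by a test or by inference from earlier tests. It may also test any subproblem it has seen at any bound.*

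*For a starting bound $g$, let $K=\left|\bigcup_tV(t)\right|$, where $t$ ranges over $g,\dots,y$ if $g<y$, and over $y-1,\dots,g$ if $g\ge y$.*

A test at $t$ sometimes also answers the question at another bound $x$. We first arrange that this happens often, for all $x$ at once. The tool is the weighting argument known from search with lies [13] and from weighted majority prediction [7].

**Definition 2.** *A guide with balance $a\in(0,1)$ and factors $\alpha,\beta\in(0,1)$ keeps a weight for each $x\in\{1,\dots,n\}$, initially 1. It proposes the least $t$ such that $\{1,\dots,t\}$ holds at least the fraction $a$ of the total weight, and then receives a report.*

*A positive report is decisive for all $x\ge t$, whose weights are multiplied by $\alpha$. A negative report is decisive for all $x\le t$, whose weights are multiplied by $\beta$.*

*The plain guide has $a=\alpha=\beta=\frac12$. The skewed guide has $(a,\alpha,\beta)=(\frac34,\frac18,\frac78)$.*

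**Lemma 1.** *Consider any sequence of $q^+$ positive and $q^-$ negative reports, and any $x$. Let $e^+$ and $e^-$ count those that are decisive for $x$. The plain guide satisfies*
$$q^++q^-\le3(e^++e^-)+3\log n,\tag{1}$$
*and the skewed guide satisfies*
$$10q^++4q^-\le90e^++6e^-+30\log n.\tag{2}$$

*Proof.* At a proposal $t$, the bounds $\le t$ hold at least the fraction $a$ of the weight, and the bounds $\ge t$ hold at least the fraction $1-a$. Comparing the final weight of $x$ with the final total gives
$$\alpha^{e^+}\beta^{e^-}\le n\,\bigl(a+(1-a)\alpha\bigr)^{q^+}\bigl(1-a+a\beta\bigr)^{q^-}.$$
Take logarithms. Then (1) follows from $\log\frac43>\frac13$, and (2) follows from $\log\frac{32}{25}>\frac13$, $\log\frac{32}{29}>\frac2{15}$ and $\log\frac87<\frac15$. □

We now describe the protocol for $g=0$. It has an integer parameter $s\ge1500$. It maintains the largest bound $L$ with a negative run, initially 0, and the least bound $U$ with a positive run, initially $\infty$. Each subproblem seen so far is in one of three states:

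- A *closed* subproblem is known to be positive at all bounds above $L$.
- A *parked* subproblem has a *horizon* $h>L$ and is known to be negative at all bounds up to $h$.
- All other subproblems are *open*.

A *run at $t>L$ with allowance $w$* proceeds as follows. Requests for closed subproblems, and for parked ones with horizon at least $t$, are answered from memory. All other requests are tested. A subproblem seen for the first time becomes open, and the run is aborted as soon as $\lceil w/1500\rceil$ new subproblems have appeared.

If the run ends positively, we set $U\leftarrow\min\{U,t\}$. If it ends negatively, we set $L\leftarrow t$ and *release* all parked subproblems with horizon at most $t$, which become open again.

A released subproblem must be tested anew, and we pay for this with tokens. An aborted run leaves tokens on its bound, and parking at a horizon uses tokens lying at or below that horizon. If $L$ ever reaches the horizon, then those tokens came from runs below the optimum. They are therefore backed by subproblems that count towards $K$. Algorithm 1 gives the details.

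> **Procedure** Try$(z,b)$:
>
> 1. If $z\le L$, return *passed*.
> 2. Remove $b$ tokens from the bounds $\le z$, or all tokens there if there are fewer. If $b$ were removed, return *blocked*.
> 3. Let $\rho$ be the number of parked subproblems with horizon $\le z$, and set $w\leftarrow b+\rho$. Let $t$ be the $\lceil\rho/2\rceil$-th smallest of these horizons, or $t=z$ if $\rho=0$. Run at $t$ with allowance $w$. If this run is negative and $t<z$, also run at $z$ with allowance $w$.
> 4. If $L=z$, return *passed*. Otherwise put $w$ tokens on the bound of the last run and return *blocked*.
>
> **Protocol** Shared$(s)$: Start with no tokens and two plain guides $G$ and $G'$. While $U>L+1$, perform one of the following rounds.
>
> *Short round*, if fewer than $s$ subproblems are open. Set $b\leftarrow s$ and call Try$(z,b)$ for the proposal $z$ of $G'$. Report negative to $G'$ if the call is passed, and positive if it is blocked.
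>
> *Long round*, otherwise. Let $b$ be the number of open subproblems and $k=\lceil b/12\rceil$.
>
> 1. Test these $b$ subproblems one after another, each at the current proposal of $G$, and report each answer to $G$.
> 2. If at least $k$ answers were negative, take the $k$ of them with the highest bounds. Let $z^-$ be the lowest of these bounds and call Try$(z^-,b)$. If it is blocked, park the $k$ subproblems with horizon $z^-$.
> 3. If at least $k$ answers were positive, take the $k$ of them with the lowest bounds. Let $z^+$ be the highest of these bounds and call Try$(z^+,b)$. If it is passed, close the $k$ subproblems.

**Algorithm 1:** Shared dichotomic search.

A call is passed exactly when $z\le L$ on return. Hence the three states keep their meaning, and all answers given to the solver are correct. If the protocol stops, then $U=y$.

For the analysis, fix any initial sequence of rounds after which the protocol has not stopped. Let $x=L+1$ at that moment, so that $x\le y$ and $x<U$. Call a bound *low* if it is at most $x$, and *high* otherwise. No run at a low bound has been positive, and no run at a high bound has been negative. Over these rounds, define:

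- $M$, the number of subproblems seen;
- $B$, the sum of $b$ over all rounds;
- $A$, the sum of $b$ over all blocked calls with low $z$;
- $W$, the sum of $w$ over all calls that reach step 3 of Try;
- $D$, the sum of $w$ over all calls that put tokens on a low bound.

**Lemma 2.** *We have $D\le1500K$, $M\le K+W/750$, and $A\le2D$.*

*Proof.* Runs at low bounds request at most $K$ distinct subproblems altogether. A call counted in $D$ ends with a low run that is neither positive nor negative. That run was aborted, so it found at least $w/1500$ new subproblems. This gives the first claim.

A call makes at most one run at a high bound, since such a run is not negative. As $w\ge s\ge1500$, this run finds at most $\lceil w/1500\rceil\le w/750$ new subproblems. This gives the second claim.

A blocked call with low $z$ either removes $b$ tokens from low bounds or puts $w\ge b$ tokens on a low bound. Only $D$ tokens are ever put on low bounds, so each kind of call contributes at most $D$ to $A$. □

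The guides limit the total size of the rounds.

**Lemma 3.** *We have $B\le12D+72M+9s\lambda$.*

*Proof.* Split $B=B_1+B_2$ and $A=A_1+A_2$ according to short and long rounds.

In a short round, a negative report has $z<x$ and is not decisive for $x$. A positive report that is decisive for $x$ contributes $s$ to $A_1$. Multiplying (1) by $s$ gives
$$B_1\le3A_1+3s\log n.$$

Call a long round *productive* if it has a blocked call with low $z$, or closes subproblems, or parks subproblems with a high horizon. In the last two cases, at least $b/12$ subproblems leave the open state and do not return to it during the rounds considered. The sum of $b$ over productive rounds is therefore at most $A_2+12M$.

Now take an unproductive long round. Either it has fewer than $k$ negative answers, or its call at $z^-$ is passed, so that $z^-<x$. In both cases at most $k-1$ negative answers have bounds $\ge x$. Similarly, either it has fewer than $k$ positive answers, or its call at $z^+$ is blocked and $z^+>x$. In both cases at most $k-1$ positive answers have bounds $\le x$. So at most $2(k-1)<b/6$ of its reports are decisive for $x$.

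The guide $G$ receives $B_2$ reports, and (1) yields
$$B_2\le3\,(A_2+12M+B_2/6)+3\log n.$$
Thus $B_2\le6A_2+72M+6\log n$. Adding the bound on $B_1$ and using $A\le2D$ completes the proof. □

It remains to bound the allowances. This is where the run at the median horizon is needed.

**Lemma 4.** *We have $W\le4B+5D+2M$.*

*Proof.* A round makes at most two calls, so the sum of $b$ over all calls is at most $2B$. For the same reason, at most $2B$ tokens are ever removed. To bound the sum of $\rho$, we divide the calls that reach step 3 into four classes.

(i) *The first run is negative.* It releases at least $\rho/2$ subproblems. A released subproblem was parked with a low horizon, so there are at most $A$ releases in all. This class contributes at most $2A\le4D$.

In the remaining classes the call makes a single run, at $t$, and puts $w\ge\rho$ tokens on $t$.

(ii) *The bound $t$ is low.* This class contributes at most $D$.

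(iii) *The bound $t$ is high, and all $w$ tokens have been removed by the end.* This class contributes at most $2B$.

(iv) *The bound $t$ is high, and one of these tokens remains.* Any later call Try$(z',b')$ that reaches step 3 has cleared all tokens from the bounds $\le z'$, so it has $z'<t$. Consequently, the intervals $[t,z]$ of the calls in this class are pairwise disjoint. At the time of such a call, at least $\rho/2$ parked subproblems have their horizon in $[t,z]$. These horizons are high, so the subproblems keep them to the end. No subproblem is counted for two calls, and this class contributes at most $2M$.

In total, $W\le2B+4D+D+2B+2M$. □

These three lemmas give our main result.

**Theorem 1.** *There is a deterministic protocol that, for every solver as in Definition 1 and every starting bound $g$, finds the optimum with $O(K+\log n)$ tests. It need not know $K$. It stores $O(K+\log n)$ subproblems and answers $O((K+\log n)\log n)$ requests from memory.*

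*Proof.* First complete the run at $g$, which takes at most $K$ tests. If it is positive, replace every bound $t$ by $n-t$ and exchange positive and negative. This gives an instance of Definition 1 with optimum $n-y+1$, the same $K$, and a negative starting run. By shifting the bounds, which only shortens the range, we may assume $g=0$.

As long as Shared$(s)$ has not stopped, Lemmas 2–4 give
$$B+W\le65D+362M+45s\lambda\le97862K+\tfrac12W+45s\lambda.$$
If $s\lambda\ge K$, it follows that
$$B+W\le2\cdot10^5\,s\lambda.\tag{3}$$

We execute Shared$(s)$ from scratch in phases $s=1500,\,3000,\,6000,\dots$, and abandon a phase after the first round that violates (3) without stopping. Every round adds at least $s$ to $B$, so a phase has $O(\lambda)$ rounds. A phase with $s\lambda\ge K$ is never abandoned, and therefore finds the optimum.

We now bound the cost of one phase. A call finds at most $2\lceil w/1500\rceil\le w$ new subproblems, so $M\le W$ at all times. A round that starts with $M$ known subproblems has $b\le s+M$ and $\rho\le M$. Hence $B+W=O(s\lambda)$ even after the last round.

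A round starts with at most $b$ open subproblems, and each of its calls opens at most $2w$ more. It makes at most four runs. Each run tests only open subproblems and at most $\rho$ parked ones. The phase thus makes $O(B+W)=O(s\lambda)$ tests. It has $O(\lambda)$ runs, each with at most $M=O(s\lambda)$ requests.

These costs grow geometrically over the phases, and the last phase has $s\lambda=O(K+\lambda)$. □

One might hope for fewer tests, or for a bound in terms of the largest single run instead of $K$. Neither is possible.

**Theorem 2.** *For all $n\ge2$ and $k\ge1$, the following holds for protocols that are always correct, even randomized ones.*

*(a) There is a solver with $K=k$ for which every protocol needs at least $\max\{k,\log(n-1)\}$ expected tests on some instance.*

*(b) There is a solver with $|V(t)|=k$ for all $t$ for which every protocol needs at least $k\log n$ expected tests on some instance.*

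*Proof.* (a) The solver tests $k$ fixed subproblems and ends positively if any test is positive. Let all thresholds equal $y$, drawn uniformly from $\{2,\dots,n\}$. Every subproblem must be tested, as an untested one could have threshold 1. Moreover, identifying $y$ takes at least $\log(n-1)$ binary answers on average.

(b) Give each bound $t$ its own $k$ subproblems, with thresholds $\pm\infty$. The solver returns the parity of their answers. Draw $y$ uniformly from $\{1,\dots,n\}$, and draw the answers uniformly subject to the parity at $t$ being odd exactly when $t\ge y$. The first $k-1$ answers read in any group are independent fair bits. The protocol therefore learns about $y$ only when it completes a group, and then learns one binary answer. It must complete at least $\log n$ groups on average. □

## 3 Shared Dichotomic Search for Constrained Optimization

### 3.1 Solvers with Monotone Subproblems

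The simplest solvers test a fixed list of subproblems. For them, Theorem 1 extends the bound of [3] from extrema to all monotone combinations.

**Corollary 1.** *Let $\varphi$ be a non-constant monotone Boolean function of $K$ variables, and let $\theta_1,\dots,\theta_K\in\{1,\dots,n\}$. The least $t$ for which $\varphi(\theta_1\le t,\dots,\theta_K\le t)$ holds can be found deterministically with $O(K+\log n)$ tests.*

This covers the exact median of $K$ scenario optima. It also covers bottleneck paths and assignments in which each edge cost is the optimum of a hard subproblem.

The full theorem is needed when subproblems are generated on demand. In backtracking, a subproblem is a set of branching decisions, and a test asks whether filtering succeeds under the bound. Theorem 1 applies whenever filtering is monotone in the bound, even if the branching heuristic depends on the bound.

In game trees, the solver is a null-window alpha-beta search and the subproblems are the leaves. Moving the window from a first guess to the game value, while storing leaf values, is the scheme behind MTD($f$) [12]. Theorem 1 matches the number of distinct leaves of such a unit-step sweep, up to a constant factor and an additive $O(\log n)$, using only yes/no tests of leaves.

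### 3.2 Backtracking without Stored Answers

Storing subproblems is unattractive when they are the nodes of a large search tree. Karp, Saks and Wigderson [5] studied branch-and-bound with little memory. With $N$ nodes whose lower bound is at most the optimum, Borst et al. [1] need $O(N\log^3N)$ expected steps for real-valued bounds. Helmert et al. [4] need $O(N\log y)$ expansions for integer bounds, with memory linear in the depth. When the tree does not depend on the bound, the skewed guide makes the logarithm additive here as well.

**Definition 3.** *A fixed search tree is a binary tree of known depth at most $d\ge1$ whose node thresholds do not decrease along branches. A node $v$ is alive at $t$ if $\theta_v\le t$, and $N(t)$ counts these nodes. Visiting a node under bound $t$ reveals only whether it is alive. Some leaves are solutions, and an alive solution also reveals its value $\theta_v$. The least value of a solution is $y\in\{1,\dots,n\}$.*

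*A trial at $t$ is a depth-first search of the alive nodes that stops at the first solution. Let $C$ be the total number of alive nodes visited by the two trials at $y-1$ and $y$.*

Note that $N(y-1)\le C\le2N(y)$.

We number the positions of the complete binary tree of depth $d$ in preorder and call an interval of positions a *slice*. Similar intervals serve as work units in [9]. To *scan* a slice at $t$, we search from the root under bound $t$, enter only subtrees that meet the slice, and stop once $2m$ alive nodes of the slice have been found. The only nodes entered outside the slice are ancestors of its first position, so a scan visits $O(m+d)$ nodes. In Algorithm 2, $U$ is the best solution value seen so far.

> For $m=d,2d,4d,\dots$:
>
> 1. Start a skewed guide, and form one slice of all positions, with horizon 0.
> 2. Repeat $30\lambda$ times: scan a slice of least horizon at the guide's proposal $t$.
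>    - If it has fewer than $2m$ alive nodes, report negative and raise its horizon to $t$ if that is higher.
>    - Otherwise report positive and cut the slice after its $m$-th alive node. Both parts keep the horizon.
> 3. Let $L$ be the least horizon. If $U>L+1$, make a trial at $L+1$, limited to $m\lambda$ alive nodes.
> 4. If $U\le L+1$, return $U$.

**Algorithm 2:** Sliced dichotomic search.

**Theorem 3.** *On a fixed search tree, Algorithm 2 finds an optimal solution and proves it optimal with $O(C+d\log n)$ node visits. Besides the depth-first stack, it stores $O((d+\log n)\log n)$ bits.*

*Proof.* Every solution whose value is at most the horizon of its slice has been seen. Hence $U\le L+1$ implies $U=y$.

We claim that a phase with $m\lambda\ge C$ ends step 2 with $L\ge y-1$. Otherwise $x=L+1\le y-1$, and we count the reports that are decisive for $x$.

A decisive negative report gives its slice a horizon above $L$. The least horizon never exceeds $L$ during the phase, so this slice is not chosen again. There are $q^++1$ slices at the end, and thus $e^-\le q^++1$.

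A decisive positive report cuts a slice into two parts that each hold at least $m$ nodes alive at $x$. Consider the sum of $\max\{\nu/m-1,0\}$ over all slices, where $\nu$ is the number of nodes of the slice alive at $x$. No cut increases this sum, and a decisive cut lowers it by 1. Therefore
$$e^+\le N(x)/m.\tag{4}$$
As $N(x)\le C$, we get $e^+\le\lambda$. Now (2) gives
$$4(q^++q^-)\le90\lambda+6+30\log n<120\lambda,$$
although there were $30\lambda$ reports. This proves the claim.

If $L\ge y$, an optimal solution has been seen. If $L=y-1$, one has been seen by the end of step 3. So the algorithm stops in the first phase with $m\lambda\ge C$, or earlier. A phase visits $O(m\lambda)$ nodes, and the sum over all phases is $O(C+d\lambda)$.

There are $O(\lambda)$ slices, each stored in $O(d+\lambda)$ bits. The guide's weights are constant on each of $O(\lambda)$ intervals, and each weight takes $O(\lambda)$ bits. □

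### 3.3 Parallel Backtracking

Karp and Zhang [6] obtain a linear speed-up for branch-and-bound, with memory that can be proportional to the size of the tree. Pietracaprina et al. [11] use constant memory per processor, but lose a factor of the depth times a polylogarithm in time. Slices give a linear speed-up in node visits with polynomial memory.

**Theorem 4.** *On a fixed search tree, $p$ processors can deterministically find and prove the optimum in $O(d(d+\log n))$ synchronous rounds, storing $O(p(d+\log n))$ slices in total. Measured in node visits, and not counting the redistribution of slices between rounds, the parallel time is $O(N(y)/p+d(d+\log n))$.*

*Proof.* We again use phases $m=d,2d,\dots$, each starting from one slice. Each processor has its own skewed guide. A round hands out the $p$ slices of least horizon, or all slices if there are fewer. A processor that receives a single position visits it under bound $n$ and deletes the slice. Otherwise it halves its slice by position, and scans both halves as in step 2 of Algorithm 2. We stop once $U\le L+1$, where $L$ is the least horizon, or $\infty$ if no slice remains. This happens at the latest when $L\ge y$.

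Suppose that $L<y$ after some number of rounds, and put $x=L+1$. Let $q^\pm$ and $e^\pm$ be summed over all guides, and let $q=q^++q^-$. Call a round *full* if it hands out $p$ slices, all of horizon at most $L$. Any other round hands out every slice of horizon at most $L$, and halves or deletes each of them. So at most $d+2$ rounds are not full.

In all, $1+q^-+2q^+$ slices become available. Those left by decisive negative reports are never handed out in a full round. The $q$ scans use up $q/2$ slices, so
$$q/2\le1+q^-+2q^+-e^-+p(d+2).$$
Equivalently, $6e^-\le9q^++3q^-+6+6p(d+2)$. The argument for (4) still applies. Summing (2) over the guides gives
$$q\le90N(y)/m+O(p(d+\lambda)).$$

At most $1+2q$ slices are handed out, so there have been $O(N(y)/(mp)+d+\lambda)$ rounds. Hence, for a sufficiently large absolute constant $\kappa$, a phase of $\kappa(d+\lambda)$ rounds succeeds whenever $mp(d+\lambda)\ge N(y)$. We give every phase this length. A round takes time $O(m)$ and creates $O(p)$ slices, and there are $O(d)$ phases. Summing over the phases gives the stated bounds. □

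## 4 Conclusions

The factor $\log n$ of dichotomic search can be avoided when trials share monotone subproblems. For every deterministic solver of this kind, $O(K+\log n)$ yes/no tests suffice, where $K$ counts the distinct subproblems of a linear search, and this is optimal. On fixed binary search trees, optimization takes a constant times the nodes of the two certifying trials, plus $O(d\log n)$, with little memory.

These results are asymptotic. The constant in Theorem 1 is very large, and we report no experiments. It remains open how small the constants can be made, and whether the protocols pay off on practical objective ranges.
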